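# A Short Proof of the Linear Transferability of Contrastive Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representations often allow a linear classifier built on one domain to be reused on another. HaoChen, Wei, Kumar and Ma (2022) proved this *linear transferability* under a relative expansion condition on the positive-pair graph. This paper gives a short proof of their theorem. We write the gap between two class scores as a telescoping sum along a random walk and bound each term by a union bound. This replaces both inductions of the original proof, and we show that its estimate for the squared Laplacian is not needed. The resulting error bound is stronger and does not depend on the number of classes. The same identity also improves their companion theorem on average relative expansion.

## 1 Introduction

Contrastive learning fits a representation to unlabeled data by bringing related inputs, called positive pairs, close together. A useful model of the procedure is the weighted graph whose edges are the positive pairs. HaoChen et al. [5] showed that the spectral contrastive loss recovers the leading eigenvectors of this graph, so that well-separated clusters become linearly separable.

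The representations also record how the clusters are related. Shen et al. [10] observed that a linear classifier trained on a source domain can remain accurate on a distant target domain. HaoChen, Wei, Kumar and Ma [6] proved such a guarantee for general graphs. Their main theorem applies when every target point is more strongly connected to its own source class than to any other source class.

This paper gives a simpler proof of that theorem, with the same assumptions, classifier and range of parameters. We keep the outline of [6]: the classifier's scores approximate the transition probabilities of a lazy random walk, and these probabilities favor the correct class by a margin. Both halves become much shorter.

- **The margin.** In [6], one induction bounds the transition probabilities into each cluster from above and below (Lemma E.2). It feeds a second induction, which splits every step over four regions of the graph (Lemma E.3). We use one telescoping identity, after which it only matters whether the walk has left its starting cluster. The margin we obtain grows linearly with the number of steps, whereas the earlier bound is constant.
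- **The approximation.** In [6], this half passes through a Rayleigh quotient of the squared Laplacian and a projection estimate (Claim D.3, Lemmas D.1 and E.4). We show that the plain operator-norm bound, which appears in their proof sketch, already gives the full theorem.

The proof of the main result (Theorem 3.2) is in Appendices A and B. Beyond basic linear algebra and probability, it uses only the Eckart–Young theorem and, for the last assertion, the ordinary Cheeger inequality. Both are also used in [6]. Appendix C treats the companion result (Theorem 3.4).

**Additional Related Works.** The closest work is [6], and we know of no other proof of its theorem. The analysis in [10] concerns stochastic block models. The reduction of the loss to low-rank approximation is due to [5, 6], and we rederive it in the operator language of [4, 7]. The telescoping identity is the discrete form of Dynkin's formula. Bounding a walk's chance of escaping a cluster is a standard step in local clustering [12]. The eigenvalue bound in Lemma B.2 is known [1, Lemma 10], and we include its proof.

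## 2 Preliminaries

This section restates the setting of [6] in terms of random walks.

**Positive pairs.** The data form a finite set $\mathcal X$ of size $N$. Positive pairs are drawn from a symmetric probability distribution $w(x,y)$ on $\mathcal X\times\mathcal X$, with marginal $w(x)=\sum_y w(x,y)>0$. We write $w(A)=\sum_{x\in A}w(x)$ and $w(A,B)=\sum_{x\in A,\,y\in B}w(x,y)$. Functions on $\mathcal X$ carry the inner product $\langle u,v\rangle=\sum_x w(x)u(x)v(x)$ and its norm $\|\cdot\|$. The indicator of $A$ is $\mathbf 1_A$.

**Spectral contrastive loss.** For a representation $f:\mathcal X\to\mathbb R^k$, put $\Sigma=\sum_x w(x)f(x)f(x)^\top$. The loss is
$$
\mathcal L_2(f)=\sum_{x,y}w(x,y)\,\|f(x)-f(y)\|_2^2+2\,\|\Sigma-I\|_F^2 .
$$

**The positive-pair graph.** The graph with edge weights $w(x,y)$ has the random walk $P$ and the lazy random walk $W$ given by
$$
P(x,y)=\frac{w(x,y)}{w(x)},\qquad W=\frac{I+P}{2}.
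$$
Matrices act on functions by $Pu(x)=\sum_yP(x,y)u(y)$, and we write $P(x,B)=\sum_{y\in B}P(x,y)$. Both $P$ and $W$ are self-adjoint.

The operator $I-P$ is similar to the normalized Laplacian. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_N\le2$, so those of $W$ are $1-\lambda_j/2\in[0,1]$. We set
$$
\theta=1-\lambda_{k+1}/2,
$$
with the convention $\lambda_{k+1}=2$ when $k\ge N$.

### 2.1 Clustering assumptions

The assumptions and theorems below are numbered as in [6].

**Definition 2.1 (Expansion).** For disjoint sets $A,B$, let $\phi(A,B)=w(A,B)/w(A)$. This is the $w$-weighted mean of $P(x,B)$ over $x\in A$. The max- and min-expansions of [6] are the maximum and minimum of the same quantity.

**Assumption 2.2 (Cross-cluster connections).** There are $\alpha\in(0,1)$ and a partition of $\mathcal X$ into clusters $C_1,\dots,C_m$ such that $P(x,\mathcal X\setminus C_i)\le\alpha$ whenever $x\in C_i$.

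**Assumption 2.3 (Intra-cluster conductance).** There is $\gamma\in(0,1)$ such that $\phi(A,C_i\setminus A)\ge\gamma$ for every $i$ and every nonempty $A\subset C_i$ with $w(A)\le w(C_i)/2$.

## 3 Main Results on Linear Transferability

Fix $2r$ distinct clusters $S_1,\dots,S_r,T_1,\dots,T_r$. The source domain is $S=\bigcup_iS_i$, the target domain is $T=\bigcup_iT_i$, and points of $S_i\cup T_i$ have label $i$. Let $\kappa=w(S)/w(T)$.

**Assumption 3.1 (Relative expansion).** The number $\rho=\min_i\min_{x\in T_i}P(x,S_i)$ satisfies $\rho\ge8\alpha^2$, and $P(x,S_j)\le\rho/8$ whenever $x\in T_i$ and $j\ne i$.

This is the assumption of [6] with their constant $c=8$. A larger constant only makes it more restrictive.

The classifier is the *preconditioned feature averaging* head of [6]. For an integer $t\ge1$, it is
$$
g_t(x)=\arg\max_{i\in[r]}\ f(x)^\top\Sigma^{t-1}b_i,\qquad b_i=\frac1{w(S)}\sum_{y\in S_i}w(y)f(y),
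$$
with ties broken arbitrarily. Write $\Pr_T$ for the distribution $w$ conditioned on $T$. The target error is $\mathcal E_T(g_t)=\Pr_T[x\notin T_{g_t(x)}]$.

**Theorem 3.2.** *Under Assumptions 2.2 and 3.1, every minimizer $f$ of $\mathcal L_2$ and every integer $1\le t\le\rho/(8\alpha^2)$ satisfy*
$$
\mathcal E_T(g_t)\le\frac{16\,\kappa\,\theta^{2t}}{t^2\rho^2}, \tag{1}
$$
*and consequently*
$$
\mathcal E_T(g_t)\le\frac{\sqrt\kappa\,\theta^t}{2t^2\alpha^2}\le\frac{\sqrt\kappa}{2\alpha^2}\exp\Big(-\frac{t\lambda_{k+1}}2\Big). \tag{2}
$$
*If in addition Assumption 2.3 holds and $k\ge m$, then $t=\lfloor\rho/(8\alpha^2)\rfloor$ gives*
$$
\mathcal E_T(g_t)\le\frac{\sqrt\kappa}{2\alpha^2}\exp\Big(-\frac{\rho\gamma^2}{64\alpha^2}\Big). \tag{3}
$$

For comparison, Theorem 3.2 of [6] assumes $\kappa=O(1)$ and bounds the error by constant multiples of
$$
\frac{r}{\alpha^2\lambda_{k+1}^2}\exp\Big(-\frac{t\lambda_{k+1}}2\Big)
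\qquad\text{and, for }k\ge2m,\qquad
\frac{r}{\alpha^2\gamma^4}\exp\Big(-\Omega\Big(\frac{\rho\gamma^2}{\alpha^2}\Big)\Big).
$$
These follow from (2) and (3), because $r/\lambda_{k+1}^2\ge1/4$ and $r/\gamma^4\ge1$.

### 3.1 Linear transferability with average relative expansion

The companion result of [6] asks for relative expansion only on average over each target class.

**Assumption 3.3 (Average relative expansion).** For some $\tau>0$, each $\rho_i=\phi(T_i,S_i)$ satisfies $\rho_i\ge\tau\alpha^2$, and $\rho_i\ge\tau\,\phi(T_i,S_j)$ for all $j\ne i$.

**Theorem 3.4.** *Under Assumptions 2.2, 2.3 and 3.3, let $k\ge m$ and let $f$ minimize $\mathcal L_2$. Then $t=2\lceil4\gamma^{-2}\log(1/\alpha)\rceil$ gives*
$$
\mathcal E_T(g_t)\le\frac{8(r+\kappa+t)}{\tau}.
$$

In [6], $\tau$ is taken sufficiently large and $\kappa=O(1)$. Since $\tau\alpha^2\le\rho_i\le\alpha$, we have $\log(1/\alpha)\ge1$ once $\tau\ge3$. Our bound is then $O\big((r+\gamma^{-2}\log(1/\alpha))/\tau\big)$, which improves on their $O\big(r\gamma^{-8}\log^2(1/\alpha)/\tau\big)$.

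## 4 Proof Sketch

**Key challenge:** A walk started in $T_i$ can leave at a rate of order $\alpha$, while its preference for $S_i$ over $S_j$ may be only of order $\rho\ll\alpha$. An escape bound applied directly to the class scores has error of order $t\alpha$, which hides this preference. We instead apply it to the *one-step change* of the scores. That change is itself at most $\alpha$, so escape costs only order $t\alpha^2$ per step.

### 4.1 Warmup case: when $k\ge N$

Here the score of class $i$ is proportional to $W^t\mathbf 1_{S_i}(x)$. Put $h=\mathbf 1_{S_i}-\mathbf 1_{S_j}$ and $d=Wh-h$. On $T_i$ we have
$$
W^th=d+Wd+\dots+W^{t-1}d .
$$
The function $d$ is at least $7\rho/16$ on $T_i$ and at least $-\alpha$ everywhere. The walk leaves $T_i$ within $s$ steps with probability at most $s\alpha/2$. Each term is therefore at least a constant times $\rho$ when $t\le\rho/(8\alpha^2)$, and every target point is classified correctly with margin $\Omega(t\rho)$.

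### 4.2 When $k$ is arbitrary

The scores now use a rank-$k$ truncation of $W^t$, which differs from $W^t$ by at most $\theta^t$ in operator norm. A mistake requires the truncation error to overcome the margin, so Markov's inequality gives (1). A probability is at most its own square root, which gives (2).

## A Relationship between contrastive representations and the lazy walk

We use the following form of the **Eckart–Young theorem** [3]. Let $M$ be a positive semidefinite operator on an $N$-dimensional inner product space. Its best Frobenius approximations of rank at most $k$ are exactly its top-$k$ truncations. Such a truncation keeps the $\min(k,N)$ largest eigenvalues in some orthonormal eigenbasis and sets the others to zero.

**Proposition A.1.** *Let $f$ minimize $\mathcal L_2$, and let $K(x,y)=f(x)^\top f(y)\,w(y)$. Then $K$ is a top-$k$ truncation of $W$. For every $t\ge1$,*
$$
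g_t(x)=\arg\max_iK^t\mathbf 1_{S_i}(x)\qquad\text{and}\qquad\|K^t-W^t\|_{\rm op}\le\theta^t .
$$

*Proof.* For any $f$, the operator $K$ is self-adjoint of rank at most $k$. The first term of the loss equals $2\operatorname{tr}K-2\operatorname{tr}(PK)$, and $\|\Sigma-I\|_F^2=\operatorname{tr}K^2-2\operatorname{tr}K+k$. Hence
$$
\mathcal L_2(f)=2\operatorname{tr}\big[(K-W)^2\big]-2\operatorname{tr}W^2+2k .
$$
A truncation of $W$ with retained orthonormal eigenpairs $(\mu_l,v_l)$ is realized by the representation with coordinates $\sqrt{\mu_l}\,v_l$, padded with zeros if $k>N$. By Eckart–Young, every minimizer therefore yields such a truncation. The discarded eigenvalues lie in $[0,\theta]$, which gives the norm bound.

Finally, $K\mathbf 1_{S_i}=w(S)\,f^\top b_i$, and $K(f^\top b)=f^\top\Sigma b$ for every $b\in\mathbb R^k$. Thus $K^t\mathbf 1_{S_i}=w(S)\,f^\top\Sigma^{t-1}b_i$. ∎

## B Proof of Theorem 3.2

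We begin with the margin of the lazy walk.

**Lemma B.1.** *Under Assumptions 2.2 and 3.1, if $x\in T_i$, $j\ne i$ and $1\le t\le\rho/(8\alpha^2)$, then*
$$
W^t\mathbf 1_{S_i}(x)-W^t\mathbf 1_{S_j}(x)\ge\tfrac38\,t\rho .
$$

*Proof.* Let $h=\mathbf 1_{S_i}-\mathbf 1_{S_j}$ and $d=Wh-h$, so that
$$
d(y)=\tfrac12\sum_zP(y,z)\big(h(z)-h(y)\big).
$$
Only points $z$ outside the cluster of $y$ contribute, so $|d|\le\alpha$ everywhere. For $y\in T_i$ we have $d(y)=\frac12\big(P(y,S_i)-P(y,S_j)\big)\ge\frac7{16}\rho$.

From any point of $T_i$, a lazy step leaves $T_i$ with probability at most $\alpha/2$. So the walk from $x$ is outside $T_i$ at time $s$ with probability $p_s\le s\alpha/2$. Since $\rho\le\alpha$,
$$
W^sd(x)\ge(1-p_s)\tfrac7{16}\rho-p_s\alpha\ge\tfrac7{16}\rho-s\alpha^2 .
$$
As $h(x)=0$, telescoping gives
$$
W^th(x)=\sum_{s=0}^{t-1}W^sd(x)\ge\tfrac7{16}t\rho-\tfrac12t^2\alpha^2\ge\tfrac38t\rho. \qquad ∎
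$$

The next lemma is needed only for (3) and Theorem 3.4. It uses **Cheeger's inequality** [8, 11] (see also [2, 9]) in the following form. Let $Q$ be a finite Markov chain that is reversible with respect to positive weights $\pi$. Suppose that $\sum_{x\in A,\,y\notin A}\pi(x)Q(x,y)\ge\gamma\pi(A)$ for every set $A$ with at most half the total weight. Then $\langle u,(I-Q)u\rangle_\pi\ge\frac{\gamma^2}2\|u\|_\pi^2$ for every $u$ with $\pi$-mean zero.

From now on, $Q$ is the chain obtained from $P$ by staying in place whenever $P$ would change cluster. Let $U$ be the space of functions with $w$-mean zero on every cluster.

**Lemma B.2.** *Under Assumption 2.3, $\langle u,(I-Q)u\rangle\ge\frac{\gamma^2}2\|u\|^2$ for all $u\in U$, and $\lambda_{m+1}\ge\gamma^2/2$.*

*Proof.* On each cluster, $Q$ is reversible with respect to $w$ and satisfies the hypothesis of Cheeger's inequality. Summing over clusters gives the first claim.

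Next, $\langle u,(I-P)u\rangle=\frac12\sum_{x,y}w(x,y)(u(x)-u(y))^2$, and $\langle u,(I-Q)u\rangle$ is the same sum over pairs in a common cluster. So the lower bound also holds for $I-P$ on $U$. Since $U$ has codimension $m$, the min–max principle gives the second claim. ∎

*Proof of Theorem 3.2.* Let $e_l=(K^t-W^t)\mathbf 1_{S_l}$. Proposition A.1 gives $\sum_l\|e_l\|^2\le\theta^{2t}w(S)$. For $i\ne j$ we have $(e_j-e_i)^2\le2\sum_le_l^2$ pointwise. By Markov's inequality, for every $\delta>0$,
$$
\Pr\nolimits_T\big[e_j(x)-e_i(x)\ge\delta\text{ for some }i\ne j\big]\le\frac{2\kappa\theta^{2t}}{\delta^2}. \tag{4}
$$
If $x\in T_i$ receives a label $j\ne i$, then $K^t\mathbf 1_{S_j}(x)\ge K^t\mathbf 1_{S_i}(x)$. Lemma B.1 then forces $e_j(x)-e_i(x)\ge\frac38t\rho$. Taking $\delta=\frac38t\rho$ in (4) proves (1), since $128/9\le16$.

Because $\mathcal E_T(g_t)\le1$ and $\rho\ge8t\alpha^2$,
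$$
\mathcal E_T(g_t)\le\sqrt{\mathcal E_T(g_t)}\le\frac{4\sqrt\kappa\,\theta^t}{t\rho}\le\frac{\sqrt\kappa\,\theta^t}{2t^2\alpha^2}.
$$
Together with $\theta\le e^{-\lambda_{k+1}/2}$, this proves (2).

For (3), Lemma B.2 gives $\lambda_{k+1}\ge\gamma^2/2$. Also $t=\lfloor\rho/(8\alpha^2)\rfloor\ge\rho/(16\alpha^2)$, because $\rho\ge8\alpha^2$. Substituting both into (2) completes the proof. ∎

**Remark B.3.** On the way to its theorem, [6] obtains the finer bound $128\,r\kappa\alpha^2\theta^{2t}/(\rho^2\lambda_{k+1}^2)$. It is not needed above, but it can also be recovered in a few lines.

Let $d_l=(W-I)\mathbf 1_{S_l}$. Then $|d_l|\le\alpha/2$ and $\sum_xw(x)|d_l(x)|=w(S_l,\mathcal X\setminus S_l)\le\alpha w(S_l)$, so $\|d_l\|^2\le\alpha^2w(S_l)/2$. If $\lambda_{k+1}>0$, each discarded eigenvalue $\mu$ of $W$ satisfies $\mu^t\le2\theta^t(1-\mu)/\lambda_{k+1}$. Hence $\|e_l\|\le2\theta^t\|d_l\|/\lambda_{k+1}$. Using this in the derivation of (4) gives
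$$
\mathcal E_T(g_t)\le\frac{32\,\kappa\,\alpha^2\theta^{2t}}{t^2\rho^2\lambda_{k+1}^2},
$$
which is smaller than their bound by a factor of $4rt^2$.

## C Proof of Theorem 3.4

We use the same telescoping sum, and compare the walk with one that never changes cluster. Let $V=(I+Q)/2$, and put
$$
d_l=(W-I)\mathbf 1_{S_l},\qquad a_l=\sum_{s=0}^{t-1}V^sd_l .
$$

**Lemma C.1.** *Under Assumption 2.2, $|W^t\mathbf 1_{S_l}-a_l|\le t^2\alpha^2/4$ on $T$. On $T_i$, each function $V^sd_l$ is nonnegative and has mean $\phi(T_i,S_l)/2$.*

*Proof.* Couple the walks $W$ and $V$ so that they agree until $W$ first changes cluster. They differ at time $s$ with probability at most $s\alpha/2$. Since $|d_l|\le\alpha/2$, this gives $|W^sd_l-V^sd_l|\le s\alpha^2/2$. On $T$ we have $W^t\mathbf 1_{S_l}=\sum_{s<t}W^sd_l$, so summing over $s$ proves the first claim.

On $T_i$ we have $d_l=P(\cdot,S_l)/2\ge0$. The walk $V$ stays in $T_i$ and preserves the restriction of $w$ to $T_i$, which proves the second claim. ∎

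As in [6], we finish by separating three possible causes of a mistake.

*Proof of Theorem 3.4.* The bound is trivial if $t>\tau/8$, so assume $t\le\tau/8$. Since $t\ge2$, we have $\tau\ge16$. Write $t=2n$ and $\eta=1-\gamma^2/4$, so that $\eta^n\le\alpha$.

The operator $V$ is positive semidefinite and preserves $U$. By Lemma B.2, its norm on $U$ is at most $\eta$, and $\theta\le\eta$. In particular, $\theta^{2t}\le\alpha^4$.

The function $u=\sum_i(d_i-\rho_i/2)\mathbf 1_{T_i}$ lies in $U$ and satisfies $|u|\le\frac\alpha2\mathbf 1_T$. So $z=\sum_{s=n}^{2n-1}V^su$ has
$$
\|z\|\le n\eta^n\,\frac\alpha2\sqrt{w(T)}\le\frac{t\alpha^2}4\sqrt{w(T)} .
$$
On $T_i$, dropping the first $n$ terms of $a_i$, which are nonnegative, gives $a_i\ge t\rho_i/4+z$.

Suppose $x\in T_i$ receives a label $j\ne i$. With $e_l$ as in Appendix B, Lemma C.1 shows that at $x$
$$
a_j+(e_j-e_i)-z\ \ge\ \frac{t\rho_i}4-\frac{t^2\alpha^2}2\ \ge\ \frac{3t\rho_i}{16},
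$$
where we used $t\alpha^2\le\tau\alpha^2/8\le\rho_i/8$. Hence one of $a_j$, $e_j-e_i$ and $-z$ is at least $t\rho_i/16$, which in turn is at least $\delta:=t\tau\alpha^2/16$. Markov's inequality bounds each possibility.

- On $T_i$, the function $a_j$ is nonnegative with mean at most $t\rho_i/(2\tau)$. It reaches $t\rho_i/16$ with conditional probability at most $8/\tau$. Summing over $j\ne i$ and averaging over $i$ gives at most $8(r-1)/\tau$.
- Inequality (4) uses only Proposition A.1. It bounds the second possibility by $2\kappa\alpha^4/\delta^2=512\kappa/(t^2\tau^2)\le8\kappa/\tau$.
- The third has probability at most $\|z\|^2/(w(T)\delta^2)\le16/\tau^2\le1/\tau$.

The three probabilities sum to at most $8(r+\kappa)/\tau$. ∎
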